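# The Smoothed Complexity of Successive Linearization for Minimum-Support Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse solutions of linear programs are often sought by adding a concave exponential penalty to the objective and solving a finite sequence of linear programs. We determine how long this sequence can be. For problems with $N$ inequalities its worst-case length is $2^{\Theta(N)}$. After an inverse polynomial random perturbation of the right-hand side and the cost vector, the length is at most $\exp(O(\sqrt{N\ln N}))$, for any smooth concave objective and any polynomially bounded problem. This bound is tight. We construct problems that attain it under every sufficiently small perturbation and from every starting point in the unit cube, because the algorithm itself measures the perturbation and cancels it. Gaussian perturbation of the constraint matrix as well still leaves runs of length $\exp(N^{1/3-o(1)})$. The smoothed complexity of the method is therefore subexponential but, unlike that of the simplex method, not polynomial.

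## 1 Introduction

To find a solution of a linear program with the fewest nonzero components, Mangasarian [14] proposed the concave program

$$\min_{x\in S}\ F(x)=c'x+\beta e'(e-\exp(-\alpha x)),\qquad S=\{x\mid Ax\ge b,\ x\ge0\},\tag{1}$$

where $A\in R^{m\times n}$ and $\alpha,\beta>0$. He treated it by the following method.

**Algorithm 1.1 Successive Linearization (SLA)** *Take $x^0\ge0$. At $x^i$ consider the linear program $\min_{x\in S}\nabla F(x^i)'x$. Stop if $i\ge1$ and $x^i$ solves it. Otherwise let $x^{i+1}$ be any vertex solution.*

By concavity, $F$ decreases strictly along the vertices $x^1,\dots,x^T$ so produced. We call $T$ the *length* of the run. If $N=m+n$ is the number of inequalities, then $T\le2^N$. The same scheme underlies feature selection by concave minimization [4, 18] and reweighted 1-norm minimization [5], and its runs are very short in practice. The known theory gives finiteness [14, 18] and rates of convergence to approximate stationarity [9]. We know of no earlier bound on $T$ for (1) that improves on counting vertices, and of no superpolynomial lower bound.

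The usual explanation for such a gap is the smoothed analysis of Spielman and Teng [19], in which an arbitrary instance receives a small random perturbation. It gives polynomial bounds for the simplex method [19, 3] and for $k$-means [2], although both are exponential in the worst case [12, 21]. It also gives a quasi-polynomial bound for local search for maximum cuts [8]. Superpolynomial smoothed lower bounds are known for policy iteration [6] and for a three-flip search for cuts [15]. The smoothed analysis of Frank–Wolfe methods in [17] concerns convex objectives.

We obtain the following bounds for the SLA. They refer to problems whose data and diameter are polynomial in $N$, and to perturbations of size $N^{-C}$ for a large constant $C$.

| Perturbed data | Lower bound on $T$ | Upper bound on $T$ |
|---|---|---|
| none, or $b$ alone | $2^{\Omega(N)}$ | $2^N$ |
| $b$ and $c$ | $\exp(\Omega(\sqrt{N\ln N}))$ | $\exp(O(\sqrt{N\ln N}))$ |
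| $A$, $b$ and $c$ | $\exp(N^{1/3-o(1)})$ | $\exp(O(\sqrt{N\ln N}))$ |

Our principal result is the middle line. Section 2 proves the upper bound (Theorem 2.4). As in [2, 8], we show that every long enough block of iterations makes progress. Section 3 builds a counter out of exponential penalties, in the recursive spirit of [12, 1], and settles the worst case (Theorem 3.3). Section 4 makes the counter cancel an unknown perturbation, which gives the matching lower bound (Theorem 4.1). Section 5 shows that a fully perturbed program can contain an almost unperturbed counter as a face (Theorem 5.1). That proof adapts the second-moment method for balancing random numbers and vectors [10, 7, 20]. Perturbing the right-hand side without the matrix was used for linear programming in [11].

### 1.1 Notation

A prime denotes transposition, $e$ is a vector of ones, $e_j$ is a unit vector, and $\exp$ acts componentwise. The $N$ inequalities of $S$ have normals $a_1,\dots,a_N$ and slacks $r_1(x),\dots,r_N(x)$. A *basis* of a vertex is a set of $n$ inequalities that are active there and have independent normals. Asymptotic notation hides absolute constants and applies entrywise to vectors and matrices. All linear programs are solved exactly.

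Our examples have $\alpha=\beta=1$ and data of polynomial magnitude. Dividing the constraints and the objective by a common polynomial factor brings the data into $[-1,1]$ without changing the iterates.

## 2 A Subexponential Upper Bound

In this section $F(x)=c'x+g(x)$, where $g$ is any concave function on $R^n$ with an $L$-Lipschitz gradient. Problem (1) is included, with $L=\alpha^2\beta$, if each penalty term is continued linearly to negative arguments. The matrix $A$ is fixed, with entries bounded in magnitude by $\Lambda\ge1$. The components of $b$ and $c$ are independent random variables with densities at most $1/\sigma$.

Three lemmas limit the number of vertices that can be optimal for nearly the same gradient.

**Lemma 2.1 Distance to a Subspace** *Let $z\in R^p$ have independent components with densities at most $1/\sigma$. Let $V$ be an affine subspace of dimension at most $p-t$. Then $z$ lies within $\infty$-norm distance $\epsilon$ of $V$ with probability at most $(2p\epsilon/\sigma)^t$.*

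**Proof** Enlarge $V$ to a set $\{z\mid Bz=d\}$, where $B$ has $t$ independent rows. Multiply by the inverse of a $t\times t$ submatrix of largest absolute determinant. By Cramer's rule we may then assume, after permuting coordinates, that $B=[I\ \ H]$ with $|H_{ij}|\le1$. The event implies $\|Bz-d\|_\infty\le p\epsilon$. Given the last $p-t$ components, this confines each of the first $t$ to an interval of length $2p\epsilon$. $\diamondsuit$

**Lemma 2.2 Limited Near-Degeneracy** *Let $t$ be a positive integer and let $\eta=\sigma2^{-4N/t}/(2N^2\Lambda)$. With probability at least $1-2^{-N}$ both of the following hold.*

*(i) At every $x\in S$, fewer than $n+t$ slacks are at most $\eta$.*

*(ii) If $v$ is a vertex of $S$ and $\nabla F(v)=\sum_j\mu_ja_j$ with $\mu\ge0$, then more than $n-t$ of the $\mu_j$ exceed $\eta$.*

**Proof** The vector $b=Ax-(Ax-b)$ is a combination of the columns of $[A\ \ {-I}]$ whose coefficients are the $N$ slacks. If (i) fails, then $b$ is within $N\Lambda\eta$ of the span of at most $m-t$ columns. There are at most $2^N$ such spans, and by Lemma 2.1 each contributes probability at most $2^{-4N}$.

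Now fix $b$, which fixes the vertices. If (ii) fails at $v$, then $c+\nabla g(v)$ is within $N\Lambda\eta$ of the span of at most $n-t$ normals. There are at most $4^N$ choices of the vertex and the span. The total probability of failure is thus at most $(2^N+4^N)2^{-4N}\le2^{-N}$. $\diamondsuit$

**Lemma 2.3 Few Vertices for Nearby Gradients** *Let (i) and (ii) hold, let $S$ have finite diameter $R>0$, and let $v$ be a vertex. At most $N^{3t}$ vertices minimize $z'x$ on $S$ for some $z$ with $\|z-\nabla F(v)\|_2\le\eta^2/R$.*

**Proof** Put $\bar z=\nabla F(v)$. Let $\bar x$ minimize $\bar z'x$ on $S$, with optimal multipliers $\mu\ge0$, and let $J=\{j\mid\mu_j>\eta\}$. By (ii), $|J|>n-t$. If a vertex $x$ is optimal for a vector $z$ as in the statement, then

$$\sum_j\mu_jr_j(x)=\bar z'(x-\bar x)\le(\bar z-z)'(x-\bar x)\le\eta^2 .$$

Hence $r_j(x)\le\eta$ for $j\in J$. If $I$ is a basis of $x$, then (i) gives $|I\cup J|<n+t$. It follows that $|J\setminus I|<t$ and $|I\setminus J|<2t$. The symmetric difference of $I$ and $J$ determines $x$, and it can be chosen in at most $N^{3t}$ ways. $\diamondsuit$

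**Theorem 2.4 Smoothed Upper Bound** *With probability at least $1-2^{-N}$ the following holds. If $S$ is nonempty and bounded, with diameter $R$, then every run of the SLA, from any starting point, satisfies*

$$T\le\Big(1+\frac{LR^2\Lambda^2}{\sigma^2}\Big)^2\exp\big(O(\sqrt{N\ln N})\big).\tag{2}$$

**Proof** Assume (i), (ii) and $L,R>0$, the cases $L=0$ and $R=0$ being trivial. Write $z^i=\nabla F(x^i)$. A concave function with an $L$-Lipschitz gradient satisfies [16, Theorem 2.1.5]

$$\frac{\|\nabla F(y)-\nabla F(x)\|_2^2}{2L}\le F(x)+\nabla F(x)'(y-x)-F(y)\le\frac L2\|y-x\|_2^2 .\tag{3}$$

The first inequality gives

$$F(x^i)-F(x^{i+1})\ge\|z^{i+1}-z^i\|_2^2/(2L)\qquad(i\ge1).$$

Let $K=N^{3t}$, $i\ge1$ and $i+K<T$. The $K+1$ distinct vertices $x^{i+1},\dots,x^{i+K+1}$ are optimal for $z^i,\dots,z^{i+K}$ respectively. By Lemma 2.3, one of these gradients is farther than $\eta^2/R$ from $z^i$. The Cauchy–Schwarz inequality now yields

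$$F(x^i)-F(x^{i+K})\ge\frac{\eta^4}{2LKR^2}.$$

On the other hand, concavity, the optimality of $x^2$ and (3) give

$$F(x^2)\le F(x^1)+(z^1)'(x^2-x^1)\le F(x^1)+(z^1)'(x^T-x^1)\le F(x^T)+LR^2/2 .$$

Dividing the run from $x^2$ onward into blocks of $K$ steps, we obtain

$$T\le3+K+K^2L^2R^4/\eta^4.$$

The choice $t=\lceil\sqrt{N/\ln N}\rceil$ gives (2). $\diamondsuit$

Since $T\le2^N$ always, (2) also bounds the expected length whenever $R$ is a fixed bound on the diameter. If $A$ is perturbed too, the theorem applies conditionally on $A$.

## 3 A Counter Made of Exponential Penalties

From now on $k$ is a large integer and $\rho=k^{-10}$. A quantity is *negligible* if its magnitude is at most $\exp(-k^2/2)$. This is far smaller than any number of the form $\rho^{O(k)}$.

Let $P\subset R^\nu_+$ be a polytope that contains the origin and is described by inequalities with $O(1)$ coefficients. We call $P$ *regular* if at each vertex:

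- exactly $\nu$ inequalities are active;
- the inverse of their matrix has absolute row sums $O(k)$;
- every other slack is at least $k^{-3}$.

A *gate* is a triple $(\lambda,p,\pi)$. Its *strength* $\lambda$ lies in $[\exp(-k^2),\rho]$. Its *push* $p$ and its *condition* $\pi$ are affine functions with $O(1)$ coefficients, such that $p=O(1)$ and $\pi\ge0$ on $P$. At each vertex $v$ we require that either $\pi(v)=0$, in which case the gate is *open*, or $\pi(v)\ge k^{-3}$. An open gate exerts the *force*

$$\lambda\exp(p(v))\,(\nabla p-k^5\nabla\pi).\tag{4}$$

The first term is the intended effect. The second is a reaction that tends to keep the gate open, and it must be accounted for.

**Lemma 3.1 Realization of Gates** *Let a regular polytope $P$, a vector $h\in[-1,1]^\nu$ and a set of gates be given, with $N_0\le k^3$ inequalities and gates in all. There is a program (1) with $\alpha=\beta=1$, $N=\Theta(N_0)$, and data and diameter $k^{O(1)}$, that has the following property.*

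*Change each component of $b$ and $c$ by at most $\rho^7$, and start the SLA anywhere in $[0,1]^n$. Then the iterates correspond to vertices $v^1=0,v^2,\dots$ of $P$, where $v^{i+1}$ maximizes $\phi(v^i)'v$ on $P$. The run stops only if $v^i$ is itself a maximizer. The total force $\phi(v)$ is the sum of:*

- *a vector $\tilde h=h+O(\rho^6)$, which is independent of $v$ and equals $h$ if $c$ is unchanged;*
- *the forces (4) of the open gates, each multiplied by a factor $1+O(\rho^5)$;*
- *a negligible vector.*

**Proof** To gate $j$ associate the affine function $\ell_j=-\ln\lambda-p+k^5\pi$. Add the function $\ell_0(v)=k^2+e'v/\rho$. All of these are at least 1 on $P$.

The variables of the program are $x=(v+k^2e,\,w)$. The rows of $Ax\ge b$ express

$$v\in P,\qquad \ell_j(v)\le w_j\le1+\max_P\ell_j .$$

The sign constraints on $x$ are then redundant. Choose $c$ so that $c'x$ equals $-h'v+\sum_j(w_j-\ell_j(v))$ up to a constant.

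In each linear program of the SLA the cost of $w_j$ is positive, so $w_j=\ell_j(v)$ at the solution. Eliminating $w$ shows that the next $v$ is a vertex of $P$ maximizing the scalar product with

$$h-\sum_j\exp(-w_j)\nabla\ell_j-\exp(-v-k^2e),\tag{5}$$

evaluated at the current point.

At a starting point in $[0,1]^n$, the term $j=0$ contributes at most $-1/(3\rho)$ to each component, and the other terms total $O(k^8)$. Hence $v^1=0$. At later iterates an open gate contributes exactly (4). The closed gates, the term $j=0$ and the last term of (5) are together negligible.

Now perturb the data. By regularity, each basis of $P$ remains feasible and nondegenerate, and its vertex moves by $O(k\rho^7)$. The normal cones are unchanged and cover $R^\nu$, so no new vertex appears. We may therefore label the vertices by their unperturbed positions.

At each vertex, $w_j$ changes by $O(\rho^5)$, which multiplies its term in (5) by $1+O(\rho^5)$. The change $\Delta c$ adds the fixed vector $-\Delta c_v-\sum_j\Delta c_{w_j}\nabla\ell_j=O(\rho^6)$ to (5). The rest of the argument is unaffected. $\diamondsuit$

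We now describe the counter. Let $2\le q\le k$ and $Q=2q$. For $0\le j<Q$ put

$$s_j=\begin{cases}\exp(j/Q)+\rho^2/2,& j\text{ even},\\ \exp((j-\tfrac12)/Q),& j\text{ odd}.\end{cases}$$

Then $s_{j+1}-s_j\ge1/(3Q)$. Let $\psi$ be the concave piecewise linear function with $\psi(1)=1$ and slope $-s_j$ on $[j/Q,(j+1)/Q]$. The polygon

$$W=\{(u,y)\mid0\le u\le1,\ 0\le y\le\psi(u)\}$$

is regular. We call its vertex $(j/Q,\psi(j/Q))$ *position* $j$, and we also count the origin as position 0. For odd $j$, let $\pi_j$ be the sum of the slacks of the two sides that meet at position $j$.

Set $s_{-1}=-\infty$ and $s_Q=\infty$. A force $(\phi_u,\phi_y)$ with $\phi_y>0$ has $(j/Q,\psi(j/Q))$ as its unique maximizer on $W$ whenever

$$s_{j-1}<\phi_u/\phi_y<s_j .\tag{6}$$

The counter consists of $k$ copies of $W$, with coordinates $(u_i,y_i)$. Put $\lambda_i=\rho^{4+2(k-i)}$ and $u_0=1$. Level $i$ has the following gates.

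| Gate | Strength | Push | Condition |
|---|---|---|---|
| drive | $\lambda_i$ | $u_i$ | $0$ |
| lift | $\lambda_i/\rho^3$ | $\rho^3y_i$ | $0$ |
| carry | $\rho^2\lambda_i$ | $u_i$ | $1-u_{i-1}$ |
| reset, for $i\ge2$ and each odd $j$ | $\rho\lambda_i$ | $-u_{i-1}$ | $\pi_j(u_i,y_i)$ |

**Lemma 3.2 Counting** *Suppose that all levels are at position 0 at some iterate. Suppose that from then on the force on the counter is that of its open gates, each multiplied by $1+O(\rho^5)$, plus an error $O(\rho^3\lambda_1)$. Then the run has length at least $q^k$.*

**Proof** Let $j_i$ be the position of level $i$, and put $j_0=Q$. We claim that the next positions are

$$j_i^+=\begin{cases}0,&\text{if } i<k\text{ and }j_{i+1}\text{ is odd};\\ j_i+1,&\text{otherwise, if }j_i\text{ is odd, or if }j_i<Q\text{ and }j_{i-1}=Q;\\ j_i,&\text{in all other cases}.\end{cases}\tag{7}$$

Fix $i$ and write $j=j_i$. The force on $y_i$ is $\lambda_i(1+O(\rho^3))$ if $j$ is even. If $j$ is odd, a reset gate of level $i$ may be open, and the force is $\lambda_i(1+O(k^{-5}))$.

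The force on $u_i$, divided by $\lambda_i$, consists of an error $O(\rho^3)$ and the following terms, each up to a factor $1+O(\rho^5)$:

- $\exp(j/Q)$ from the drive gate;
- $\rho^2\exp(j/Q)$ from the carry gate of level $i$, if $j_{i-1}=Q$;
- a reaction $O(k^{-5})$ from a reset gate of level $i$, if $j$ is odd;
- a positive reaction $O(k^5)$ from the carry gate of level $i+1$, if $i<k$ and $j=Q$;
- $-\rho^{-1}\exp(-j/Q)$ from a reset gate of level $i+1$, if $i<k$ and $j_{i+1}$ is odd.

If the last term is present it dominates, so the ratio in (6) is negative and $j^+=0$. Suppose it is absent.

For odd $j$ the ratio is $\exp(j/Q)+O(k^{-5})$, which lies between $s_j$ and $s_{j+1}$. For $j=Q$ it exceeds $s_{Q-1}$. For even $j<Q$ with the carry gate closed it is $\exp(j/Q)+O(\rho^3)$, which lies between $s_{j-1}$ and $s_j$. With the carry gate open it is $(1+\rho^2)\exp(j/Q)+O(\rho^3)$, which lies between $s_j$ and $s_{j+1}$. This proves (7). In every case (6) holds with a margin of at least $\rho^2/3$.

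The run can stop only at a fixed point of (7). An odd position always changes, so a fixed point has none. It must then have $j_1=Q$, hence $j_2=Q$, and so on. Positions increase only by unit steps. Thus level $k$ is odd at least $q$ times.

If level $i\ge2$ is odd at some iterate, then level $i-1$ is at $Q$ one iterate earlier and at 0 one iterate later. So level $i-1$ climbs from 0 to $Q$ before the first such iterate and between any two consecutive ones. It is therefore odd at least $q$ times as often as level $i$. Level 1 is odd at least $q^k$ times. $\diamondsuit$

**Theorem 3.3 Exponential Worst Case** *There is a constant $C$ and, for infinitely many $N$, a program (1) with $\alpha=\beta=1$ and with data and diameter at most $N^C$, on which every run started in $[0,1]^n$ has length $2^{\Omega(N)}$. This remains true if each component of $b$ is changed by at most $N^{-C}$.*

**Proof** Apply Lemmas 3.1 and 3.2 with $P=W^k$, $q=2$ and $h=0$. Then $N=\Theta(k)$ and $T\ge2^k$. $\diamondsuit$

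## 4 A Matching Lower Bound by Self-Calibration

The counter relies on forces as small as $\rho^{\Theta(k)}$, and a perturbation of $c$ overwhelms them. However, that perturbation only adds a constant to the force on each coordinate. We let the SLA find these constants by binary search and cancel them before the count begins. The search is the one used in a successive-approximation analog-to-digital converter.

**Theorem 4.1 Lower Bound for Every Small Perturbation** *There is a constant $C$ and, for infinitely many $N$, a program (1) with $\alpha=\beta=1$ and with data and diameter at most $N^C$, that has the following property. After any change of at most $N^{-C}$ in each component of $b$ and $c$, every run started in $[0,1]^n$ has length*

$$T\ge\exp\big(\Omega(\sqrt{N\ln N})\big).$$

**Proof** *The polytope.* Take the counter with $q=k$. Let $\xi$ range over its $2k$ coordinates, let $\bar\xi$ be the maximum of $\xi$ on $W$, and let $\Sigma$ be the sum of all $2k$ coordinates. Let $D=\Theta(k\ln k)$ be the least integer with $(2/3)^D\le\rho^3\lambda_1$, and put $M=6kD+1$.

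Form $P$ from $W^k$ by adding *clock* variables $t_1,\dots,t_M\in[0,1]$ and *digits*

$$0\le d_{\xi l}\le1+\rho(2/3)^l\xi,\qquad l=1,\dots,D.\tag{8}$$

The basis matrices are block triangular, and $P$ is regular. A digit is *off* at its lower bound and *on* at its upper bound.

When a force is maximized on $P$, a digit goes on if its own force is positive and off if that force is negative. In the first case it adds $\rho(2/3)^l$ times its force to the force on $\xi$. We call the resulting sum the *effective force* on $\xi$. The next counter coordinates maximize the effective force on $W^k$.

*The gates.* Let $h$ equal $-\rho^2$ on the clock, $\rho^4$ on the digits and $-\rho^5$ on the counter. Add $1-t_M$ to the condition of every counter gate. With $t_0=1$, introduce

$$(\rho,\ t_{a+1},\ 1-t_a)\quad(0\le a<M),\qquad(\rho^4,\ 0,\ d)\quad\text{for each digit }d.\tag{9}$$

Divide $1,\dots,M-1$ into consecutive triples, one for each digit, taking the digits of each $\xi$ in increasing order of $l$. Put $\tau_a=1-t_a+t_{a+1}$. For the digit $d=d_{\xi l}$ with triple $a,a+1,a+2$, introduce

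$$\begin{gathered}(\rho^2,\ d-\Sigma/k,\ \tau_a),\qquad(\rho^2,\ -(\Sigma-\xi)/k,\ \tau_{a+1}),\\(\rho^2,\ -\Sigma/k,\ \tau_{a+2}),\qquad(\rho^3,\ -d,\ \tau_{a+2}+\bar\xi-\xi).\end{gathered}\tag{10}$$

Lemma 3.1 gives a program with $N=\Theta(k^2\ln k)$. Fix a perturbation of size at most $\rho^7$ and a run.

*The clock.* Say that the time is $a$ if $t_1=\dots=t_a=1$ and the remaining clock variables vanish. The first iterate has time 0.

At time $a<M$, each of $t_1,\dots,t_{a+1}$ receives a positive force $\Omega(\rho)$ from (9), and its negative contributions total $O(k^5\rho^2)$. Every later clock variable receives the force $-\rho^2(1+o(1))$. The time therefore advances by one at each step until it reaches $M$, where it stays.

Before time $M$ the counter gates are closed. At time $a$, a gate of (10) can be open only if its condition contains $\tau_a$.

*The digits.* Suppose no open gate of (10) pushes a given digit. Its force is then $\rho^4(1+o(1))$ if it is on, and $-k^5\rho^4(1+o(1))$ if it is off. So it keeps its state. When on, $d=d_{\xi l}$ contributes to the effective force on $\xi$ the constant

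$$\omega_l=\rho(2/3)^l\,\tilde h_d=\rho^5(2/3)^l(1+o(1)),$$

up to a negligible error. At time 0 all digits are off and all forces on the counter are negative, so only the clock moves.

*One round of the search.* Consider the triple of $d=d_{\xi l}$. When it begins, the digits $d_{\xi l'}$ with $l'\ge l$ are off. Define the current *deficit* of $\xi$ as

$$\Delta=-\tilde h_\xi-\sum_{l':\ d_{\xi l'}\text{ is on}}\omega_{l'} .$$

At time $a$, the first gate of (10) turns $d$ on with a force $\Theta(\rho^2)$. It also exerts a force $-\Theta(\rho^2/k)$ on each counter coordinate. The digits transmit only $O(\rho^3)$, so the counter goes to the origin.

At time $a+1$, the second gate keeps every counter coordinate other than $\xi$ at zero. The effective force on $\xi$ is $\omega_l-\Delta$, with an error of at most $\zeta=2\exp(-k^2/2)$. The next vertex has either $\xi=\bar\xi$, which implies $\Delta\le\omega_l+\zeta$, or $\xi=0$, which implies $\Delta\ge\omega_l-\zeta$. This covers ties as well.

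At time $a+2$, the fourth gate is open exactly when $\xi=\bar\xi$, and it then turns $d$ off. Its reaction on $\xi$ is $O(k^5\rho^3)=o(\rho^2/k)$. Hence the third gate returns the counter to the origin in either case.

Suppose that $-\zeta\le\Delta\le2\omega_l$ before the round. If $d$ ends off, the deficit is unchanged and is at most $\omega_l+\zeta$. If $d$ ends on, the new deficit $\Delta-\omega_l$ lies in $[-\zeta,\omega_l]$. Since $\omega_l+\zeta\le2\omega_{l+1}$, the supposition holds for the next round. It holds for $l=1$ because then $\Delta=\rho^5(1+o(1))$. After the last round, therefore,

$$|\Delta|\le\omega_D+\zeta=O(\rho^3\lambda_1).$$

*The count.* At time $M$ the counter is at the origin. From then on the gates (10) are closed and the digits keep their states. The effective force on each counter coordinate is that of the counter gates plus $O(\rho^3\lambda_1)$. Lemma 3.2 gives $T\ge k^k$. Finally, $k\ln k=\Theta(\sqrt{N\ln N})$ and $\rho^7\ge N^{-35}$. $\diamondsuit$

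In particular, let $b$ and $c$ receive independent noise that is uniform on $[-N^{-C},N^{-C}]$. By Theorems 2.4 and 4.1, the expected length on these programs is $\exp(\Theta(\sqrt{N\ln N}))$. This holds for a random start in the unit cube, and also for the start $x^0=0$, whose first step is ordinary 1-norm penalization.

## 5 Perturbation of the Constraint Matrix

When $A$ is perturbed, strong gates act on weak coordinates and the preceding search no longer suffices. Instead we give the feasible region exponentially many faces, each carrying a differently perturbed counter. On one of them the perturbation almost vanishes.

**Theorem 5.1 Lower Bound under Gaussian Perturbation of All Data** *There is a constant $C$ such that, for infinitely many $N$ and every $0<\sigma\le N^{-C}$, some program (1) with $\alpha=\beta=1$ and data at most $N^C$ has the following property. Add independent centered Gaussian noise of variance $\sigma^2$ to every entry of $A$, $b$ and $c$. With probability $1-o(1)$, the feasible region has diameter $N^{O(1)}$ and has a vertex from which the SLA makes a run of length*

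$$T\ge\exp\big(\Omega(N^{1/3}/\ln^{2/3}N)\big).$$

**Proof** *The core.* Call the unperturbed program of Theorem 3.3 the core. It has $n_0=\Theta(k)$ variables, $m_0=\Theta(k)$ rows, and a run through at least $2^k$ vertices.

At each of these vertices $x\ge e$, the inactive slacks are $\Omega(1)$, and the inverse of the basis matrix has entries $k^{O(1)}$. Expand the gradient at one vertex in the basis of the next. The multipliers of the rows $w_j\ge\ell_j(v)$ are at least 1. By the margin in Lemma 3.2, those of the polygon rows are $\Omega(\rho^2\lambda_1)$. All are at most $k^{O(1)}$.

Consequently there is a $\delta=k^{-\Theta(k)}$ with the following property. If the core data and the gradients are changed by at most $\delta$, then the same bases remain feasible, with $x\ge e/2$, and the multipliers remain positive and at most $k^{O(1)}$. Errors do not accumulate along the run, because each vertex is determined by its basis.

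*The enlarged program.* Write $\hat x=(1,x)$, indexed by $0,\dots,n_0$. Call the $m_0$ row slacks of the core, together with its linear cost, the $r=m_0+1$ *core forms*.

We add pairs of variables $z_p^+,z_p^-\ge0$. Pair $p$ has a *class* $i(p)\in\{0,\dots,n_0\}$, a gain $\gamma_p$, and the constraints

$$\gamma_p\hat x_{i(p)}-z_p^\pm\ge0.\tag{11}$$

The variable $z_p^\pm$ enters the core forms with a coefficient vector $\pm f_p\in R^r$. The cost also receives the term $\theta(\gamma_p\hat x_{i(p)}-z_p^+-z_p^-)$, where $\theta=N^{-11}$. With $\Gamma=N^{10}$, each class contains:

- $K=\lceil k\ln k\rceil^2$ *free* pairs, with $\gamma_p=\Gamma$ and $f_p=0$;
- one *trimming* pair for each $1\le j\le r$ and $1\le l\le k$, with $\gamma_p=N$ and $f_p=\sigma N\Gamma2^{-l}e_j$.

Thus $N=\Theta(k^3\ln^2k)$.

With probability $1-o(1)$ all noise entries are at most $\sigma N$ in magnitude. The core rows and (11) then give, for feasible points,

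$$\|(x,z)\|_\infty\le N^{O(1)}+\sigma N^{O(1)}\|(x,z)\|_\infty.$$

This bounds the diameter when $C$ is large.

*The faces.* For a sign vector $s=(s_p)$, let $V_s$ be the affine subspace on which, for every $p$, the variable $z_p^{-s_p}$ vanishes and the perturbed constraint (11) of $z_p^{s_p}$ is active. The matrix of these active constraints in the variables $z_p^{s_p}$ is $-I+O(\sigma N)$. Hence $V_s$ is parametrized by $x$:

$$z_p^{s_p}=U_p(s)\hat x,\qquad U_p(s)=\gamma_pe_{i(p)}'+O(\sigma N^2\Gamma).\tag{12}$$

The row vectors $U_p(s)$ depend only on $s$ and on the noise in (11).

Write the noise in the coefficients of $z_p^\pm$ in the core forms as $H_p\pm G_p$. The vectors $H_p$ and $G_p$ are independent, with independent Gaussian entries of variance $\sigma^2/2$. On $V_s$ the perturbed core forms equal the original ones plus $X_s\hat x$, where

$$X_s=E+\sum_p(s_pf_p+H_p+s_pG_p)U_p(s)+\theta e_r\sum_p\big(\gamma_pe_{i(p)}'-U_p(s)\big).\tag{13}$$

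Here $E$ is the noise in the core's own data, and the $r$th form is the cost. We seek an $s$ for which all entries of $X_s$ are at most $\delta$ in magnitude.

*Trimming.* Condition on all the noise except the $G_p$ of the free pairs, and assume that the conditioned values are at most $\sigma N$ in magnitude. The matrix $\Gamma\sum_{p\text{ free}}H_pe_{i(p)}'$ then has entries at most $\sigma N^2\Gamma$ in magnitude.

Sums $\sum_{l\le k}\pm2^{-l}$ approximate every number in $[-1,1]$ to within $2^{-k}$. We can therefore fix the trimming signs so that $\sum_{p\text{ trimming}}s_p\gamma_pf_pe_{i(p)}'$ cancels this matrix to within $\sigma N^2\Gamma2^{-k}$. Substituting (12) in (13), we obtain for every choice of the free signs

$$X_s=\sum_{p\text{ free}}s_pG_pU_p(s)+Y_s,\qquad Y_s=O(\sigma\Gamma N^{-7}),$$

where $Y_s$ does not depend on the remaining random vectors.

*The second moment.* Put $Z_s=X_s/(\sigma\Gamma\sqrt{K/2})$. These matrices are jointly Gaussian, their different rows are independent, and their means are $O(N^{-7})$. Consider entry $i$ of a row of $Z_s$ and entry $i'$ of the same row of $Z_{\tilde s}$. Up to an error $O(N^{-7})$, their covariance is zero if $i\ne i'$, and otherwise it is

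$$\kappa_i=\frac1K\sum_{p\text{ free},\ i(p)=i}s_p\tilde s_p .$$

Let $\mathcal E_s$ be the event that all entries of $Z_s$ lie in $[-\delta,\delta]$, and let $p_0=\delta\sqrt{2/\pi}$. There are only $O(k^2)$ entries, so the formula for the Gaussian density gives, uniformly in $s$,

$$\Pr(\mathcal E_s)=(1+o(1))\,p_0^{\,r(n_0+1)} .$$

To bound $\Pr(\mathcal E_s\cap\mathcal E_{\tilde s})$, discard the columns $i$ of $Z_{\tilde s}$ with $|\kappa_i|>1/2$. The covariance matrix of the remaining entries has eigenvalues at least $1/2-o(1)$. Bounding the density by its maximum gives

$$\Pr(\mathcal E_s\cap\mathcal E_{\tilde s})\le(1+o(1))\,p_0^{\,2r(n_0+1)}\prod_{i=0}^{n_0}\chi(\kappa_i),$$

where $\chi(\kappa)=(1-\kappa^2)^{-r/2}\le\exp(r\kappa^2)$ for $|\kappa|\le1/2$, and $\chi(\kappa)=p_0^{-r}$ otherwise.

Average over the free signs of $s$ and $\tilde s$. The $\kappa_i$ become independent averages of $K$ random signs. The standard sub-Gaussian moment and tail bounds give

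$$\mathbb E\,\chi(\kappa_i)\le(1-2r/K)^{-1/2}+2p_0^{-r}\exp(-K/8)=1+o(1/k),$$

because $p_0^{-r}=\exp(O(k^2\ln k))$ and $K\ge k^2\ln^2k$. So the number of events $\mathcal E_s$ that occur has second moment $1+o(1)$ times the square of its mean. By Chebyshev's inequality, one of them occurs with probability $1-o(1)$. Since $\sigma\Gamma\sqrt K\le1$, the corresponding $X_s$ has entries at most $\delta$ in magnitude.

*The run.* Fix such an $s$, and assume that all noise entries are at most $\sigma N$ in magnitude. Extend each basis of the core run by the constraints that define $V_s$.

By the choice of $\delta$, the resulting points satisfy the core constraints and $x\ge e/2$. By (12) they have $z_p^{s_p}\ge N/3$, and the unused constraints (11) are slack. They are therefore distinct vertices.

At these vertices the penalties on the $z_p^{s_p}$ change the gradient along $V_s$ by at most $N^{O(1)}\exp(-N/3)<\delta$. Expand the gradient at one vertex in the extended basis of the next. Restriction to $V_s$ shows that the multipliers of the core rows are positive and at most $k^{O(1)}$.

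For large $C$, the coordinates $z_p^{s_p}$ of this expansion then show that the multipliers of the active constraints (11) are $\theta(1+o(1))$. The penalty has derivative 1 at zero, so the multipliers of the constraints $z_p^{-s_p}\ge0$ are $1+o(1)$.

All multipliers are positive, so each vertex is the unique solution of the linear program formed at the preceding one. The SLA thus follows the core run, and $T\ge2^k-1$ with $k=\Omega(N^{1/3}/\ln^{2/3}N)$. $\diamondsuit$

## 6 Summary & Conclusion

Finite termination of successive linearization [13, 14] can take exponentially many linear programs on the minimum-support penalty problem. Perturbing the right-hand side and the cost reduces the worst case to $\exp(\Theta(\sqrt{N\ln N}))$. Both bounds reflect one trade-off: about $N$ bits of near-degeneracy survive the perturbation, and a run of length $N^t$ requires about $t$ quantities to vanish to about $t\ln N$ bits each.

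The lower bounds concern exact termination and use very small reduced costs, so they do not conflict with polynomial bounds for approximate stationarity. When the matrix is also perturbed, we have shown that the complexity is superpolynomial and subexponential, but two questions remain open. The exponent is only located between $1/3$ and $1/2$, and the long run of Theorem 5.1 starts at a vertex that depends on the perturbation.
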